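# Majority Illusion Beyond Vertex Integrity: Tree-Partitions and Twin Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a social network and a fraction $q$, the $q$-Majority Illusion problem asks for a two-coloring of the agents in which at least a $q$-fraction of them see the minority color prevail among their neighbors. Schierreich and Schlotter solved it in time $2^{O(k^2\log k)}|N|^{O(1)}$ on networks with $|N|$ agents and vertex integrity $k$. We obtain the same deterministic bound for every network given with a tree-partition of width $k$. The problem is therefore fixed-parameter tractable for tree-partition width. We extend this tractability to a single parameter that generalizes vertex integrity, feedback edge set number, cluster edge deletion number, and neighborhood diversity. We also answer their open question: with $q$ part of the input, the problem is W[1]-hard for the twin-cover number.

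## 1 Introduction

People estimate the popularity of an opinion from the contacts they have. If the supporters of a minority view are well placed, much of society can mistake that view for the dominant one. Lerman, Yan, and Wu (2016) call this *majority illusion*.

Grandi et al. (2025) asked how hard it is to recognize networks in which a $q$-fraction of the agents can be misled in this way. They proved NP-completeness, together with fixed-parameter tractability for the vertex cover number and for neighborhood diversity.

Schierreich and Schlotter (2026) then classified most of the standard structural parameters. Their first theorem is an FPT algorithm for vertex integrity, which covers networks made of a few influencers and many small communities. They gave separate algorithms for the feedback edge set number and the cluster edge deletion number. They also proved W[1]-hardness for the vertex-deletion distances to disjoint stars, paths, and cliques, and left the twin-cover number open.

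The communities in these hardness proofs are large, and they also have many links to the influencers. We ask whether large communities alone cause intractability.

### Our Contribution

We show that they do not. A *tree-partition* divides the agents into bags arranged in a tree, so that every edge lies within a bag or joins adjacent bags. Given one with bags of size at most $k$, we solve the problem in time $2^{O(k^2\log k)}|N|^{O(1)}$ (Theorem 1). Vertex integrity corresponds to the case where the tree is a star, and there we match the bound of Schierreich and Schlotter. The generalization is strict. Two hubs joined by many long paths have tree-partition width two, whereas every parameter that is FPT in their classification is unbounded on these networks.

Our algorithm also handles large bags that consist of few sets of twins and contain few agents with outside neighbors. We call the resulting parameter *tree-partition diversity*, and we show that the problem is in FPT for it even when no partition is supplied (Theorem 2). This one result implies every FPT entry in their classification, although their dedicated algorithms for the two edge-deletion parameters are faster.

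The main obstacle is numerical. At each bag we must combine partial solutions of many subtrees. About $k$ constraints have small coefficients, but the two that count red agents and misled agents have coefficients as large as $|N|$. The $N$-fold integer programming bound used for vertex integrity then gives only an XP running time. We instead prove a bound that depends polynomially on the *product* of the coefficient ranges (Lemma 1).

Finally, we prove W[1]-hardness for the twin-cover number, with $q$ part of the input (Theorem 3). This settles the remaining entry of the classification and strengthens the known hardness for the distance to cluster graphs.

### Related Work

Venema-Los, Christoff, and Grossi (2025) study which graphs admit illusions. Removing an illusion from a given coloring is a different problem; see, for example, Jana and Roy (2026). Dynamic programs that solve an integer program at each node of a decomposition appear in Ganian, Kim, and Szeider (2022) and in Bodlaender, Cornelissen, and van der Wegen (2022).

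The closest predecessor of Lemma 1 is the algorithm of Chen, Mao, and Zhang (2026a) for multidimensional subset sum. In fixed dimension, it is nearly linear in the product of the coefficient ranges. They later extended the method to optimization (2026b); see Chen et al. (2026) for subsequent bounds, including one by Jansen and Schumacher. These results concern independent items, whereas each of our subtrees must select exactly one of many options. The combinatorial $N$-fold algorithm of Jansen, Ohnesorge, and Schumacher (2026) allows such choices, but its running time has the number of blocks in the base of the exponential.

We borrow the recursive scheme of Chen, Mao, and Zhang: use Macbeath regions near the boundary, repair rounding errors from a reserve in the interior, and turn hidden thin directions into new coordinates. The additional difficulty here is that discarding an option does not discard its block. The recursion must therefore tolerate an *unknown* set of exceptional blocks. We give a full proof, which uses pigeonhole arguments in place of their additive structure theorem.

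## 2 Preliminaries

A social network is a simple graph $G$ on a set $N$ of agents, and $\mathcal N(a)$ is the neighborhood of agent $a$. A *labeling* $f$ colors agents red or blue. For $A\subseteq N$, we write $\#r_f(A)$ for the number of red agents in $A$, and $\hat\mu_f(A)$ for the number of agents in $A$ with more red than blue neighbors. Since the colors are interchangeable, an instance $(N,G,q)$ of $q$-Majority Illusion asks for a labeling with
$$\#r_f(N)<|N|/2\qquad\text{and}\qquad \hat\mu_f(N)\ge q|N|.$$
The rational number $q\in(0,1]$ is part of the input.

Agents $a,a'$ are *twins* if $\mathcal N(a)\setminus\{a'\}=\mathcal N(a')\setminus\{a\}$. This is an equivalence relation, and each class is a clique or an independent set.

### Structural Graph Parameters

The *vertex integrity* $\operatorname{vi}(G)$ is the minimum, over $S\subseteq N$, of $|S|$ plus the largest component size of $G-S$. The parameters $\operatorname{fes}(G)$ and $\operatorname{cdn}(G)$ count the edge deletions needed to reach a forest and a disjoint union of cliques, respectively. The *neighborhood diversity* $\operatorname{nd}(G)$ is the number of twin classes. The *twin-cover number* $\operatorname{tc}(G)$ is the least size of a set $S$ such that each component of $G-S$ consists of pairwise twins of $G$.

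A *tree-partition* is a partition of $N$ into bags $X_t$, indexed by the nodes of a tree, such that adjacent agents lie in equal or adjacent bags. The *boundary* $\partial_t$ consists of the agents of $X_t$ with a neighbor in another bag. The *width* is the largest bag size. The *diversity* is the least $k$ such that every bag meets at most $k$ twin classes and has at most $k$ boundary agents. Minimizing over tree-partitions gives $\operatorname{tpw}(G)$ and $\operatorname{tpd}(G)$. We have
$$\operatorname{tpd}\le\operatorname{tpw}\le\min\{\operatorname{vi},\ \operatorname{fes}+1\},\qquad \operatorname{tpd}\le\min\{\operatorname{nd},\ 4\operatorname{cdn}+1\}.\tag{1}$$
The following partitions witness these bounds.

- For $\operatorname{vi}$, use $S$ and the components of $G-S$ as bags.
- For $\operatorname{nd}$, use a single bag.
- For $\operatorname{cdn}$, put all cliques incident with deleted edges into one bag, and give each other clique its own bag.
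- For $\operatorname{fes}$, run breadth-first search in each component, and group agents of layer $i$ that are connected within the layers $\ge i$. The $s$ agents of a bag are also connected through the earlier layers, so $\operatorname{fes}\ge s-1$.

Given $G$ and $k$, one can find a tree-partition of width $O(k^7)$, or conclude that $\operatorname{tpw}(G)>k$, in time $k^{O(1)}|N|^2$ (Bodlaender, Groenland, and Jacob 2022).

### Parameterized Complexity

A problem is in FPT if it can be solved in time $g(k)|I|^{O(1)}$, where $I$ is the instance, $k$ the parameter, and $g$ a computable function. For parameterized reductions and the W[1]-hardness of Multicolored Clique, see Cygan et al. (2015).

### Lattices and Polytopes

Our lattices are rational, and our polytopes are projections of explicit rational linear programs. A polytope $Q$ is *symmetric* if $Q=-Q$. We need five standard facts.

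**(F1)** Let $\Lambda$ have rank $r$, let $Q$ be symmetric, and let $\gamma\ge1$. Every translate of $\gamma Q$ contains at most $(8\gamma+1)^r|\Lambda\cap Q|$ points of $\Lambda$. To see this, work in the span of $\Lambda$ and cover $2\gamma Q$ by translates of $Q/2$.

**(F2)** The points of a rank-$r$ lattice in a polytope can be listed in $r^{O(r)}$ times polynomial time per point, by bisection and integer programming (Kannan 1987; Dadush 2012).

**(F3)** For a point $z$ of a polytope $Z$, the *Macbeath region* is the symmetric set $M(z)=(Z-z)\cap(z-Z)$. If $0<\varepsilon<1$ and $u\in\varepsilon M(z)$, then
$$(1-\varepsilon)M(z)\subseteq M(z+u)\subseteq(1+\varepsilon)M(z).$$
The two inclusions follow by taking convex combinations with $z+u/\varepsilon$ and $z-u/\varepsilon$, respectively.

**(F4)** In an $r$-dimensional normed space, if all sums $\sum_i\pm v_i$ have norm at most $\gamma$, then $\sum_i\|v_i\|\le r\gamma$. Indeed, an Auerbach basis provides functionals $\lambda_1,\dots,\lambda_r$ of norm one with $\|v\|\le\sum_j|\lambda_j(v)|$, and $\sum_i|\lambda_j(v_i)|\le\gamma$ for each $j$.

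**(F5)** Let $B\subseteq\mathbb R^r$ be a full-dimensional polytope and let $0<\eta<1$. In $(2r/\eta)^{O(r)}$ times polynomial time, we can find either

- a *thin direction*: a nonzero integral functional $\psi$ with $\max_B\psi-\min_B\psi\le2^{O(r)}/\eta$; or
- a *net*: a set of $(2r/\eta)^{O(r)}$ integer points that meets every translate of $\eta B$ contained in $B$.

This is the argument of Lenstra (1983). Compute a Euclidean norm in which $B$ lies between concentric balls of radii $1$ and $(r+1)^2$. Then compute an LLL-reduced basis $b_1,\dots,b_r$ of $\mathbb Z^r$ in this norm (for both steps, see Grötschel, Lovász, and Schrijver 1988). If some $b_i$ is longer than $\eta/r$, the last Gram–Schmidt vector is longer than $2^{-r}\eta/r$, so the last coordinate in this basis is thin. Otherwise, coordinate rounding moves any point by at most $\eta/2$, and rounding an $\eta/2$-dense grid of the outer ball gives a net. For $r=0$, the net is the only point of the space.

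## 3 Bounded Tree-Partition Width

Our algorithm combines subtrees by solving the following auxiliary problem.

**Definition 1.** An instance of Multiple-Choice Vector Sum consists of nonempty *blocks* $S_1,\dots,S_n\subseteq\prod_{j=1}^d\{0,\dots,\Delta_j\}$ and a target $b\in\prod_{j=1}^d\{0,\dots,n\Delta_j\}$. A *selection* $x$ picks one *option* $x_i\in S_i$ from each block. The task is to decide whether there is a *solution*, that is, a selection with $\sum_i x_i=b$.

**Lemma 1.** *Multiple-Choice Vector Sum can be solved deterministically in time $2^{O(d^2\log d)}(nW)^{O(1)}$, where $W=\prod_j(\Delta_j+1)$.*

*Proof.* The algorithm recursively narrows down the options, and it is allowed to be wrong on a few blocks. Along the way it produces selections and searches for a solution close to each of them.

Assume $d\ge2$. Let $\sigma$ be the least power of two with $\sigma^d\ge W$ and $\sigma\ge d^{Cd}$, and put
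$$L=2d\log_2\sigma,\qquad\beta=21dL^2.$$
We fix the absolute constant $C$ large enough that $\beta^{6d}\le\sigma$. It suffices to achieve running time $\sigma^{O(d)}n^{O(1)}$.

*Pools and Lifts.* We regard options of different blocks as distinct. A *pool* consists of nonempty sets $P_i\subseteq S_i$. A *move* is an ordered pair $e=(a,a')$ of distinct options from one set $P_i$, and its *value* is $a'-a$.

A *lift* assigns a rational vector $\hat a$ to each option of the pool, and hence a lifted value $\hat e=\hat a'-\hat a$ to each move. We require two properties for every multiset of moves.

- **(L1)** If the lifted values sum to zero, then so do the values.
- **(L2)** If there are at most $\sigma^2$ moves and their values sum to zero, then so do the lifted values.

The identity is a lift, and a lift restricts to a lift of any subpool. For a given lift, let $\Lambda$ be the lattice generated by the lifted values, and let $K$ be the convex hull of these values and $0$. Then $K$ is symmetric. The *rank* of the lift is that of $\Lambda$. We also write
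$$\hat x=\sum_i\hat x_i,\qquad Z=\sum_i\operatorname{conv}\hat P_i.$$

**Claim 1.** *The values of any $3d$ moves satisfy a nontrivial integer relation with coefficients in $[-\sigma,\sigma]$. Those of any $L+1$ moves satisfy one with coefficients in $\{0,\pm1\}$. Every lift has rank less than $3d$.*

*Proof.* There are at most $\prod_j(2t\Delta_j+1)\le(2t\sigma)^d$ sums of at most $t$ values. For $t=3d\sigma$, this is less than $(\sigma+1)^{3d}$. For $t=L+1$, it is less than $2^{L+1}$. The pigeonhole principle gives both relations, and (L2) transfers the first to any lift. ◀

*Nodes.* A *switch* for a move $e$ is a set of at most $L$ moves, from distinct blocks, whose values sum to the value of $e$. A selection has the switch *off* if it picks the first option of each of these moves, and *on* if it picks the second. By (L2), turning the switch on adds the lifted value of $e$ in every lift. Switches are *disjoint* if they share no block.

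A *node* of the recursion consists of a pool, a lift, a center $c\in\Lambda$, and an integer radius $\rho\ge\sigma^6$, such that $c+\rho K$ meets $Z$. We translate the lifted options so that $0\in\hat P_i$ for every $i$. The *mass* of the node is $|\Lambda\cap\rho K|$. The node is *good* if there are a selection $x$ from its pool and a set $R$ of at most $\rho$ blocks such that

- **(G1)** $x$ agrees with some solution outside $R$;
- **(G2)** $\hat x\in c+\rho K$;
- **(G3)** every move has $\sigma^4$ disjoint switches that avoid $R$.

The algorithm does not know $x$ or $R$. It creates all nodes by the following procedure.

**Claim 2.** *Suppose we are given a pool with a lift, an integer $\rho\ge\sigma^6$, a point $z$, and a symmetric polytope $Q\supseteq\rho K$. We can construct nodes of radius $\beta\rho$ and total mass at most $\sigma^{O(1)}|\Lambda\cap Q|$, all using one subpool with the restricted lift. One of them is good whenever some selection $x$ from the pool satisfies $\hat x\in z+Q$ and differs from a solution in at most $10d\rho$ blocks.*

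*Proof.* Put $m=11d\rho$. For each move $e$, greedily collect disjoint switches until there are $m$ of them or no further one exists. If fewer than $m$ are found, *freeze* all their blocks by retaining a single option in each, and start over. The move $e$ then has no switch left. In particular, its own block is frozen.

This happens at most $L$ times. Otherwise, apply Claim 1 to the first $L+1$ offending moves, which lie in distinct blocks. The relation expresses the earliest move involved as a signed sum of later ones. That sum is a switch which survived the corresponding freezing, a contradiction.

Hence at most $mL^2$ blocks are frozen. Let $\Lambda',K',Z'$ refer to the remaining pool. Translate its lifted options as required for a node, and translate $z$ accordingly. Choose a maximal set of centers $c\in\Lambda'\cap(z+\beta Q)$ for which the sets
$$c+(\Lambda'\cap\tfrac12\beta\rho K')$$
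are pairwise disjoint. Create a node for each center such that $c+\beta\rho K'$ meets $Z'$. The disjoint sets lie in $z+2\beta Q$. Two applications of (F1) therefore bound the total mass by $O(\beta)^{3d}|\Lambda\cap Q|$.

Now let $x$ be as in the statement, and adjust it on the frozen blocks. Its lifted sum changes by a vector of $mL^2K$, so it lies in $z+\beta Q$. Maximality gives (G2) for some center. Let $R$ contain the frozen blocks and those where $x$ originally differed from the solution. Then $|R|\le\beta\rho$ and (G1) holds. Switches use no frozen block, so at least $m-10d\rho\ge\sigma^4$ switches of each move avoid $R$. ◀

We obtain the roots by applying Claim 2 to the original blocks with the identity lift, $\rho=\sigma^6$, $z=b$, and $Q=\rho K$. Their total mass is $\sigma^{O(d)}$. If a solution exists, some root is good.

The next claim provides coordinates in which every small rounding error can be repaired by few switches.

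**Claim 3.** *For each node, we can compute a second lift $a\mapsto\tilde a$ with $0\in\tilde P_i$ for all $i$, a linear map $\pi$ on the span of $\tilde\Lambda$ with $\pi\tilde a=\hat a$, and moves $e_1,\dots,e_l$ with $l\le L$, such that*

- *(a) $\tilde K\subseteq\sum_j[-1,1]\,\tilde e_j$;*
- *(b) every point of $\tilde\Lambda\cap3d\tilde K$ equals $\sum_jk_j\tilde e_j$ for some integers $|k_j|\le\sigma^3$;*
- *(c) $|\tilde\Lambda\cap\tilde K|\le|\Lambda\cap K|$.*

*Proof.* Take a maximal family of moves $e_1,\dots,e_l$ whose lifted values have no nontrivial relation with coefficients in $\{0,\pm1\}$. Claim 1 and (L2) give $l\le L$. By maximality, each lifted value $u$ has a coefficient vector $\kappa(u)\in\{0,\pm1\}^l$ with $u=\sum_j\kappa_j(u)\hat e_j$. We choose $\kappa(\hat e_j)$ to be the $j$-th unit vector, and we put $\kappa(0)=0$.

For $h\ge2\sigma^2$, let $V_h\subseteq\mathbb R^l$ be spanned by the integer vectors $k\in[-h,h]^l$ with $\sum_jk_j\hat e_j=0$. In the quotient $\mathbb R^l/V_h$, define
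$$\tilde a=\kappa(\hat a)+V_h,\qquad\pi(k+V_h)=\sum_jk_j\hat e_j.$$
This is a lift: (L1) follows by applying $\pi$, and (L2) follows from $h\ge2\sigma^2$. Every move satisfies $\tilde e=\kappa(\hat e)+V_h$. Thus (a) holds, and $\tilde\Lambda$ is the image of $\mathbb Z^l$.

By Claim 1, $V_h$ has codimension less than $3d$. Consequently, one of the numbers $h=2\sigma^2(4L)^s$ with $0\le s<3d$ satisfies $V_h=V_{4Lh}$. Fix this $h$, and note that $4Lh\le\sigma^3$.

A point of $\tilde\Lambda\cap3d\tilde K$ has an integer representative $k$ and a real representative $k'\in[-3d,3d]^l$. Write $k-k'=\sum_s\alpha_sv_s$, where the $v_s$ are integer vectors in $[-h,h]^l$ that form a basis of $V_h$. Then $k-\sum_s\lfloor\alpha_s\rfloor v_s$ is an integer representative with entries of absolute value at most $3d+Lh\le4Lh$. This proves (b).

If the point also lies in $\ker\pi$, this representative belongs to $V_{4Lh}=V_h$, so the point is zero. Hence $\pi$ is injective on $\tilde\Lambda\cap\tilde K$, which proves (c). ◀

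*Computation.* To process a node, apply Claim 3. Note that $\pi$ maps $\tilde\Lambda,\tilde K,\tilde Z$ onto $\Lambda,K,Z$. Put
$$B=(\tilde Z+2\rho\tilde K)\cap\pi^{-1}(c),\qquad\eta=\frac1{(1+4\rho)(1+\rho)}.$$
Since $c+\rho K$ meets $Z$, there is a point $w_0\in\tilde Z+\rho\tilde K$ with $\pi w_0=c$. Then
$$w_0+(\rho\tilde K\cap\ker\pi)\subseteq B,\tag{2}$$
so $B$ is full-dimensional in $\pi^{-1}(c)$.

For each $v\in\Lambda\cap(c+\rho K)$, choose $t_v\in\rho\tilde K$ with $\pi t_v=v-c$. We have
$$\tilde Z\cap\pi^{-1}(v)\subseteq B+t_v.\tag{3}$$
Apply (F5) to each polytope $B+t_v$, using $\tilde\Lambda\cap\pi^{-1}(v)$ as the integer points. If some call returns a thin direction, perform Extend for one such direction. Otherwise, perform both Search and Narrow.

**Extend.** We have a nonzero functional $\psi$ on $\ker\pi$ that is integral on $\tilde\Lambda\cap\ker\pi$ and varies by at most $\omega=2^{O(d)}/\eta$ on $B$. Extend it to a rational functional on the span of $\tilde\Lambda$, and put $\Pi=(\pi,\psi)$. Then $a\mapsto\Pi\tilde a$ is a lift whose rank exceeds that of the node by one. Create children by Claim 2, using this lift, the point $\Pi w_0$, and
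$$Q=\rho\,\Pi\tilde K+(\{0\}\times[-\omega,\omega]).$$

**Search.** A *fractional selection* assigns a probability distribution to each $P_i$. Its *sum* is the expected sum of the vectors $\tilde a$. For $w'\in\tilde\Lambda\cap\tilde Z$, let $p(w')$ be the lexicographically smallest fractional selection with sum $w'$. It is a vertex of the corresponding polytope, so fewer than $3d$ blocks are nonintegral.

For each point $w$ of each net, and each $w'\in\tilde\Lambda\cap\tilde Z\cap(w+2\rho\tilde K)$, round the nonintegral blocks of $p(w')$ arbitrarily to obtain a selection $y$. Accept if some solution of the original instance differs from $y$ in at most $2\rho$ blocks.

**Narrow.** Call $z\in\Lambda\cap Z\cap(c+2\rho K)$ *shallow* if $\sigma^4K\not\subseteq M(z)$, and put $Q(z)=M(z)\cap\rho K$. Choose a maximal family of shallow points, called *anchors*, for which the sets $z+(\Lambda\cap\frac15Q(z))$ are pairwise disjoint.

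For each anchor, write $z=\sum_ip_i$ with $p_i\in\operatorname{conv}\hat P_i$. Let $\|\cdot\|_z$ be the norm with unit ball $M(z)$, taken to be infinite outside its span. Define
$$P_i'=\{a\in P_i:\|\hat a-p_i\|_z\le1/\rho\}.$$
If this set is empty, let $P_i'$ instead contain one option closest to $p_i$. Every move of the new pool has norm at most $2/\rho$, so $\rho K'\subseteq2Q(z)$. Create children by Claim 2, using this pool, the point $z$, and the polytope $19d\,Q(z)$.

*Correctness.* The algorithm accepts only after finding a solution. We show that every good node either accepts or has a good child. Fix a good node with witnesses $x$ and $R$.

If we perform Extend, then (3) with $v=\hat x$ gives $\Pi\tilde x\in\Pi w_0+Q$, and Claim 2 provides a good child. Suppose from now on that all calls return nets, and put
$$Z_R=\sum_{i\in R}\hat x_i+\sum_{i\notin R}\operatorname{conv}\hat P_i.$$

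**Claim 4.** *If $\hat x+\sigma^4K\not\subseteq Z_R$, then Narrow creates a good child.*

*Proof.* There are $u\in\sigma^4K$ and a functional $\lambda$ with $\lambda(\hat x+u)>\max_{Z_R}\lambda$. In each block of $R$, change $x$ to an option that maximizes $\lambda$. Call the new lifted sum $z'$. Both sides of the inequality grow by the same amount, and the right side becomes $\max_Z\lambda$. Hence $z'+u\notin Z$. As $z'\in c+2\rho K$, the point $z'$ is shallow. Property (G1) still holds.

By maximality, some anchor $z$ satisfies $z+s=z'+s'$ with $s\in\frac15Q(z)$ and $s'\in\frac15Q(z')$. Two applications of (F3) give $M(z')\subseteq\frac32M(z)$. Therefore $z'-z\in\frac12Q(z)$.

Put $v_i=\hat x_i-p_i$ for the modified selection. All points $\frac12(z+z')+\frac12\sum_i\pm v_i$ lie in $Z$. By (F3), all sums $\sum_i\pm v_i$ thus lie in $3M(z)$. In particular, each $v_i$ lies in the span of $M(z)$, and (F4) yields
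$$\sum_i\|v_i\|_z\le9d.$$
So at most $9d\rho$ blocks have $x_i\notin P_i'$. In each of them, replace $x_i$ by an option of $P_i'$, which is no farther from $p_i$. The total change lies in $18d\,M(z)\cap9d\rho K\subseteq18d\,Q(z)$.

The resulting selection has its lifted sum in $z+19d\,Q(z)$, and it differs from a solution in at most $10d\rho$ blocks. Claim 2 applies. ◀

**Claim 5.** *If $\hat x+\sigma^4K\subseteq Z_R$, then Search accepts.*

*Proof.* For each move $e_j$ from Claim 3, choose $2\sigma^3$ *reserve* switches and two *spare* switches. Together they need at most $L^2(2\sigma^3+2)<\sigma^4$ blocks. By (G3), we can therefore choose all of them greedily to be disjoint and to avoid $R$.

Obtain $x^\circ$ from $x$ by setting half of the reserve switches of each $e_j$ on and the other half off. Let $J$ consist of $R$ and the reserve blocks, so $|J|\le2\rho$. Put
$$Y=\sum_{i\in J}\tilde x_i^\circ+\sum_{i\notin J}\operatorname{conv}\tilde P_i.$$

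We first show that some net point lies in $Y\cap\pi^{-1}(\hat x)$. We have $Z_R\subseteq\pi Y+(\sigma^4-1)K$. Comparing support functions in the hypothesis gives
$$\hat x+K\subseteq\pi Y.\tag{4}$$
In $x^\circ$, set one spare switch of each $e_j$ on and the other off, and let $o$ be the resulting sum in the second lift. Then $\pi o\in\hat x+\rho K$, and Claim 3(a) gives $o+\tilde K\subseteq Y$. Since $B\subseteq Y+4\rho\tilde K$, convexity implies
$$B_1=\frac{B+4\rho o}{1+4\rho}\subseteq Y.$$
The image $\pi B_1$ is a single point $v_1\in\hat x+\rho K$. By (4), some $w_2\in Y$ satisfies $\pi w_2=\hat x-(v_1-\hat x)/\rho$. Thus $(B_1+\rho w_2)/(1+\rho)$ is a translate of $\eta B$ inside $Y\cap\pi^{-1}(\hat x)$. By (3), it contains a point $w$ of the net for $v=\hat x$.

Next we show that Search finds a suitable selection without knowing $J$. The set $\tilde\Lambda\cap\tilde Z$ is finite. Hence there is one linear cost function $\gamma$ for which every $p(w')$ is the unique cheapest fractional selection with sum $w'$; successive powers of a small positive number will do.

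Let $p$ be a cheapest fractional selection among those that have sum $w$ and equal $x^\circ$ on $J$. By linear programming duality, there is a functional $\lambda$ such that, in each block outside $J$, the distribution $p$ uses only options minimizing $\gamma(a)-\lambda(\tilde a)$. In each block of $J$, replace $p$ by a single option minimizing the same expression. The result is cheapest for its own sum $w'$, and $w'\in\tilde\Lambda\cap(w+2\rho\tilde K)$. It therefore equals $p(w')$, which Search rounds to some selection $y$.

Let $x^*$ equal $y$ outside $J$ and $x^\circ$ on $J$. It differs from $p$ in fewer than $3d$ blocks, so $w-\tilde x^*\in\tilde\Lambda\cap3d\tilde K$. By Claim 3(b), toggling reserve switches corrects this error exactly.

The corrected selection agrees with $x$ on $R$. Since $\pi w=\hat x$, property (L1) shows that it has the same original sum as $x$. On $R$, substitute the options of the solution from (G1). This produces a solution that differs from $y$ only on $J$. ◀

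The following claim shows that the recursion ends, which completes the proof of correctness.

**Claim 6.** *Every path of the recursion has fewer than $3d$ Narrow steps and fewer than $3d$ Extend steps.*

*Proof.* Pools only shrink along a path. At a Narrow step with anchor $z$, choose a move $e$ with $\|\hat e\|_z>\sigma^{-4}$, which exists because $z$ is shallow. Measured in this lift and norm, all moves of later pools have norm at most $2\sigma^{-6}$.

Suppose there are $3d$ such steps, and apply Claim 1 to the chosen moves. By (L2), the relation holds in the lift of the earliest step whose move has a nonzero coefficient. It gives $\sigma^{-4}<3d\sigma\cdot2\sigma^{-6}$, contradicting $\sigma\ge6d$.

Each Extend step raises the rank by one before passing to a subpool. Whenever passing to a subpool lowers the rank by $s$, choose $s$ moves whose lifted values are linearly independent modulo the span of the remaining moves. At the last node, choose moves that form a basis of its span. We have then chosen at least as many moves as there are Extend steps.

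The chosen moves satisfy no nontrivial integer relation of total length at most $\sigma^2$. Indeed, by (L2), such a relation would contradict the independence of the earliest group involved. Claim 1 shows that there are fewer than $3d$ of them. ◀

*Running Time.* By Claim 6, all radii are at most $\beta^{6d}\sigma^6\le\sigma^7$. Hence $1/\eta$ and $\omega$ are $\sigma^{O(1)}$. We next show that the children of a node of mass $m$ have total mass at most $\sigma^{O(1)}m$.

For Narrow, the disjoint sets of the anchors lie in $c+3\rho K$. By (F1),
$$\sum_z|\Lambda\cap19d\,Q(z)|\le O(d)^{3d}m.$$
For Extend, (2) gives $2\rho\tilde K\cap\ker\pi\subseteq B-B$. So two points of $\Pi\tilde\Lambda\cap Q$ over the same point of $\Lambda\cap\rho K$ differ, in the last coordinate, by an integer of absolute value at most $3\omega$. Thus $|\Pi\tilde\Lambda\cap Q|\le(3\omega+1)m$. In both cases, Claim 2 gives the required bound.

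There are at most $6d$ levels, so all nodes together have mass $\sigma^{O(d)}$. This also bounds their number. The work at each node takes time $\sigma^{O(d)}n^{O(1)}$, for the following reasons.

- Switches, and solutions near $y$, are found by dynamic programming over the blocks. A state records the number of changed blocks and the total change, which gives $\sigma^{O(d)}$ states.
- The moves $e_j$ and the vectors $\kappa(u)$ are found by trying the $3^L=\sigma^{O(d)}$ coefficient vectors.
- To compute $V_h$, process $e_1,\dots,e_l$ in order. For each partial sum, all of which lie in $\Lambda\cap\rho K$, store an affine basis of the coefficient vectors that reach it.
- The nets and all other listed point sets have size $\sigma^{O(d)}$, by (F1), (F5), and Claim 3(c). The remaining operations use (F2) and linear programming.

Finally, encoding lengths do not accumulate. At each node, use linearly independent lifted values as a coordinate basis. By Cramer's rule, the nonzero coordinates of the other lifted values are, up to sign, ratios of indices of sublattices generated by lifted values. Each such index counts the lattice points in a half-open parallelepiped inside $3dK$, so it is at most the mass. The center lies in $\Lambda\cap(n+\rho)K$. ∎

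We can now prove the main result.

**Theorem 1.** *Given a tree-partition of diversity at most $k$, and in particular one of width at most $k$, $q$-Majority Illusion can be solved deterministically in time $2^{O(k^2\log k)}|N|^{O(1)}$.*

*Proof.* Root the tree. For a node $t$, let $N^t$ be the union of the bags in its subtree. Let $\partial_t^\uparrow$ be the boundary of its parent, taken to be empty at the root. All neighbors of agents in $N^t$ lie in $N^t\cup\partial_t^\uparrow$. For each labeling $g$ of $\partial_t\cup\partial_t^\uparrow$, we compute
$$\operatorname{DP}_t[g]=\{(\#r_f(N^t),\hat\mu_f(N^t)): f\text{ labels }N^t\cup\partial_t^\uparrow\text{ and extends }g\}.$$
We accept if some table at the root contains a pair $(r,m)$ with $r<|N|/2$ and $m\ge q|N|$.

*Computation.* Split $X_t$ into sets $C_1,\dots,C_\ell$ of pairwise twins, where $\ell\le k$, and put $A_j=\bigcup_{a\in C_j}\mathcal N(a)$. Every $a\in C_j$ has $\mathcal N(a)=A_j\setminus\{a\}$. Whether $a$ sees a red majority therefore depends only on its own color and, monotonically, on $\#r_f(A_j)$.

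The range $\{0,\dots,|N|\}$ thus splits into at most three intervals, on each of which the status of both the red and the blue members of $C_j$ is fixed. We guess such an interval $I_j$ for each $j$.

To test a pair $(r,m)$, we construct an instance of Multiple-Choice Vector Sum with target $(\max I_1,\dots,\max I_\ell,r,m)$ and the following blocks.

1. Each agent $a\in X_t$ has a block with one option for each color allowed by $g$. Coordinate $j\le\ell$ indicates whether $a$ is a red member of $A_j$. The last two coordinates indicate whether $a$ is red and whether, according to the guess, it sees a red majority.
2. Each child $s$ has a block. For every labeling $g'$ of $\partial_s\cup\partial_t$ that agrees with $g$ on $\partial_t$, and every $(r',m')\in\operatorname{DP}_s[g']$, it contains the option
$$(\#r_{g'}(A_1\cap\partial_s),\dots,\#r_{g'}(A_\ell\cap\partial_s),r',m').$$
3. One block has the single option $(\#r_g(A_1\cap\partial_t^\uparrow),\dots,\#r_g(A_\ell\cap\partial_t^\uparrow),0,0)$.
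4. For each $j\le\ell$, there are $\max I_j-\min I_j$ slack blocks, each containing the zero vector and the $j$-th unit vector.

We insert $(r,m)$ into $\operatorname{DP}_t[g]$ if this instance has a solution for some guess.

*Correctness.* Distinct child subtrees have no edges between them, and their outside neighbors lie in $\partial_t$. By induction, the selections from blocks of types 1 and 2 therefore describe exactly the contributions of the extensions $f$ of $g$.

Every member of $A_j$ lies in $X_t$, in $\partial_t^\uparrow$, or in the boundary of a child. So the blocks of types 1–3 contribute exactly $\#r_f(A_j)$ to coordinate $j$. The slack blocks can complete this coordinate if and only if $\#r_f(A_j)\in I_j$. When that holds for all $j$, the guessed statuses are correct, and the last two coordinates equal $\#r_f(N^t)$ and $\hat\mu_f(N^t)$.

*Running Time.* At each node we solve at most $4^k3^k(|N|+1)^2$ instances. Each has $O(k|N|)$ blocks, dimension at most $k+2$, and $W\le(k+1)^k(|N|+1)^2$. Lemma 1 gives the stated bound. ∎

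Combining Theorem 1 with the algorithm of Bodlaender, Groenland, and Jacob removes the need for a supplied partition.

**Corollary 1.** *$q$-Majority Illusion can be solved in time $2^{O(k^{14}\log k)}|N|^{O(1)}$, where $k=\operatorname{tpw}(G)$.*

A set witnessing vertex integrity $k$ can be found in time $k^{O(k)}|N|^{O(1)}$ (Drange, Dregi, and van 't Hof 2016). Theorem 1 therefore contains the vertex-integrity theorem of Schierreich and Schlotter, including its running time.

## 4 Bounded Tree-Partition Diversity

To use the full strength of Theorem 1, we must also find a partition of small diversity. We do so by contracting the dense parts of the network.

**Theorem 2.** *$q$-Majority Illusion can be solved in time $2^{k^{O(1)}}|N|^{O(1)}$, where $k=\operatorname{tpd}(G)$.*

*Proof.* It suffices to compute a tree-partition of diversity $O(k^{16})$ in polynomial time. We may assume that $k$ is known, since we can try all values and keep the best partition found.

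*Construction.* Call a twin class *small* if it has at most $4k$ agents. Call any other class *dense* if its members have degree at least $4k$, and *sparse* otherwise. An agent adjacent to one member of a class is adjacent to all its members other than itself. Hence all neighbors of a sparse class lie in small classes.

Obtain $H$ by contracting every edge with an endpoint in a dense class. We call the sets of agents represented by the vertices of $H$ *parts*. Compute an approximately optimal tree-partition of $H$, and expand the parts.

*Correctness.* Fix a tree-partition of $G$ of diversity $k$. Two agents in different bags have at most $2k$ common neighbors, because those neighbors are boundary agents of at most two bags. Members of a dense class have at least $4k-1$ common neighbors, so they share a bag. The class has more than $k$ members, so one of them is outside the boundary. All neighbors of the class therefore lie in the same bag.

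It follows that each part lies within one bag and meets at most $k$ twin classes. In a part with more than one agent, only members of small classes can have neighbors outside the part. There are at most $4k^2$ such agents.

In the fixed partition, move every non-boundary member of a sparse class to its own leaf bag, attached to its old bag. This is valid because these agents are pairwise nonadjacent. Each dense class lies in a single part, so every twin class now contributes at most $4k$ vertices of $H$ to a bag. Hence $\operatorname{tpw}(H)\le4k^2$.

The computed partition of $H$ thus has width $O(k^{14})$, and its expansion has diversity $O(k^{16})$. ∎

By (1), Theorem 2 implies fixed-parameter tractability for each of $\operatorname{vi}$, $\operatorname{fes}$, $\operatorname{cdn}$, and $\operatorname{nd}$.

## 5 Bounded Twin-Cover Number

A twin cover of size $k\ge1$ gives a tree-partition whose bags meet at most $k$ twin classes each, but whose boundaries may be large. We now show that the bound on the boundaries cannot be dropped from Theorem 2 unless FPT = W[1].

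In Weighted Degree Selection, the input is a loopless multigraph with positive integer edge weights and an integer demand $b_v\ge0$ at each vertex, all encoded in unary. The task is to select edges whose total weight at each vertex $v$ is exactly $b_v$. Our hardness proof uses the familiar encoding of vertices by Sidon and non-averaging sets; compare Jansen et al. (2013).

**Lemma 2.** *Weighted Degree Selection is W[1]-hard when parameterized by the number of vertices.*

*Proof.* Take an instance of Multicolored Clique on the vertex set $\{1,\dots,n\}$, with classes $V_1,\dots,V_k$ and $k\ge2$. Put $s(v)=v+(kn+1)v^2$ and $C=k^2s(n)$. A sum of at most $k$ codes $s(v)$ determines both the sum of the vertices and the sum of their squares.

We first build a simple graph in which each edge must take exactly one value from a list. It has a vertex $i$ for each class, a vertex $ij$ for each unordered pair of classes, and two further vertices $y,z$.

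| Edge | List |
|---|---|
| $\{i,ij\}$ | $s(v)$ for $v\in V_i$ |
| $\{i,y\}$ | $C-(k-1)s(v)$ for $v\in V_i$ |
| $\{ij,z\}$ | $C-s(u)-s(v)$ for adjacent $u\in V_i$, $v\in V_j$ |
| $\{y,z\}$ | $0,1,\dots,C$ |

The demand is $kC$ at $y$, $\binom k2C$ at $z$, and $C$ at every other vertex.

A multicolored clique $v_1,\dots,v_k$ meets all demands, with the value $(k-1)\sum_is(v_i)$ on $\{y,z\}$. Conversely, the demand at $i$ gives $\sum_{j\ne i}s(v_{i,j})=(k-1)s(v_i)$ for the vertices chosen on its edges. Equality of the sums and of the sums of squares forces $v_{i,j}=v_i$ for all $j$. The demand at $ij$ then gives $s(v_i)+s(v_j)=s(u)+s(v)$ for an edge $uv$. Hence $\{v_i,v_j\}=\{u,v\}$, and the vertices $v_i$ form a clique.

To remove the lists, number the edges $e_1,\dots,e_m$ and put
$$M=(m+k^2)C+1,\qquad o_j=M(m+1)^{j-1}+M(m+1)^m.$$
Replace $e_j$ by parallel edges of weight $x+o_j$, one for each entry $x$ of its list. Increase the demands of both endpoints by $o_j$.

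The leading terms ensure that at most $m$ edges are selected at any vertex. Their list entries then sum to less than $M$, and no carries occur among the powers of $m+1$. So the new demands are met if and only if exactly one copy of each $e_j$ is selected and the old demands are met. All numbers are bounded by a computable function of $k$ times a polynomial in $n$. ∎

The use of large padding cliques below follows the reduction of Schierreich and Schlotter for the distance to cluster graphs.

**Theorem 3.** *$q$-Majority Illusion, with $q$ part of the input, is W[1]-hard when parameterized by the twin-cover number.*

*Proof.* Take an instance of Weighted Degree Selection with $h\ge2$ vertices. After scaling by four, all weights are at least four and $D=\frac12\sum_vb_v$ is an integer.

Let $T_v$ be the total edge weight at $v$, and put $P_v=2(T_v-b_v)+1$. By adding edges heavier than every demand, which cannot be selected, we ensure that $P_v>D+h$ for all $v$. Put $T=\frac12\sum_vT_v$, $P=\sum_vP_v$, and $\alpha=2T+2$.

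*Construction.* The network consists of

- a *hub* $m_v$ for each vertex $v$, with no edges between hubs;
- for each edge $uv$ of weight $w$, an *edge clique* of $2w$ agents, all adjacent to $m_u$ and $m_v$;
- for each vertex $v$, exactly $P_v$ *padding cliques* of $2\alpha-1$ agents, all adjacent to $m_v$;
- $2h+2T-2D+1$ isolated agents.

The $h$ hubs form a twin cover. Since $P=4T-4D+h$, we have $|N|=2(h+\alpha P+D)+1$. Blue is thus the majority color exactly when at most $h+\alpha P+D$ agents are red. Define $q$ by
$$q|N|=h+(2\alpha-1)P+2D.$$

*Correctness.* Suppose that some edge set meets all demands. Its total weight is $D$. Color red all hubs, $\alpha$ agents of each padding clique, and half of each selected edge clique. This uses exactly the permitted number of red agents. Every agent of a padding clique or a selected edge clique sees a red majority. At $m_v$, red neighbors outnumber blue ones by $P_v+2b_v-2T_v=1$. So at least $q|N|$ agents are under illusion.

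Conversely, take a labeling with a blue majority and at least $q|N|$ agents under illusion. At most $2T-2D<\alpha-1$ non-isolated agents escape the illusion.

Consider a padding clique with $r$ red agents. If its hub is red and $r\le\alpha-1$, then at least $\alpha-1$ of its agents escape. If its hub is blue and $r\le\alpha$, then at least $\alpha$ escape. Hence $r\ge\alpha$, and $r\ge\alpha+1$ when the hub is blue. A blue hub $m_v$ would therefore force at least $\alpha P+P_v$ red agents, which is too many. So all hubs are red, and the edge cliques contain at most $D$ red agents.

In an edge clique of size $2w$ with $r$ red agents, the number of agents under illusion is
$$\begin{cases}2w&\text{if }r\ge w,\\ w+1&\text{if }r=w-1,\\0&\text{if }r\le w-2.\end{cases}$$
As $w\ge4$, this is at most $2r$, with equality only for $r\in\{0,w\}$.

To reach $q|N|$, all these bounds must be tight. Thus every hub is under illusion, every padding clique has exactly $\alpha$ red agents, and every edge clique is either all blue or half red. Moreover, the half-red cliques represent edges of total weight $D$.

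Let $r_v$ be the weight of these edges at $v$. The illusion at $m_v$ gives $P_v+2r_v-2T_v>0$, that is, $r_v\ge b_v$. Since $\sum_vr_v=2D=\sum_vb_v$, every demand is met exactly. ∎

## 6 Conclusions

Detecting majority illusion remains fixed-parameter tractable when the star-shaped structure of vertex integrity is replaced by an arbitrary tree of small bags. Large sets of twins can be added as long as few agents of each bag have outside neighbors. Without that restriction, the problem is W[1]-hard already for the twin-cover number.

Two questions remain. Can the quadratic exponent in Theorem 1 be reduced? And can the bound of that theorem be achieved for tree-partition width when no partition is supplied?
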